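\documentclass[12pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Sd}{S^{d-1}}

\title{Fluctuations of the Sliced and max-Sliced 1-Wasserstein distances under a second moment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The empirical Sliced 1-Wasserstein distance is known to be of order $n^{-1/2}$ exactly when $\int_0^\infty\sqrt{P(\|X\|>t)}\,dt<\infty$. We ask what diverges when this condition fails. Under a finite second moment, the divergence turns out to be deterministic in all directions at once. The reason is a comparison inequality: the largest deviation of a projected Wasserstein distance from its expectation is dominated, in the increasing convex order, by a universal multiple of the error of the sample mean. It holds for every distribution, sample size and dimension, and for arbitrary classes of nonlinear projections. We deduce that the centered sliced process, and also the centered Sliced distance, converges in law if and only if the second moment is finite. The max-Sliced distance then admits a distributional approximation, but may have no limit law under any centering. Bootstrap two-sample tests based on either distance nevertheless have the correct asymptotic level.
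\end{abstract}

\section{Introduction}
Slicing compares two probability measures on $\R^d$ through the Wasserstein distances between their one-dimensional projections. The average over directions is the Sliced distance $SW_1$, and the maximum is the max-Sliced distance $MSW_1$. Both can be estimated at the rate $n^{-1/2}$ in every dimension, provided that the tails are light enough. For the empirical measure $\mu_n$ of $n$ independent copies of $X\sim\mu$, Xu and Huang \cite{XH} found the exact requirement: $\sqrt n\,SW_1(\mu_n,\mu)$ is stochastically bounded if and only if
\[\Lambda_{2,1}(X):=\int_0^\infty\sqrt{P(\|X\|>t)}\,dt<\infty .\]
This is more than the sample mean needs. If $P(\|X\|>t)\sim t^{-2}(\log t)^{-a}$ with $1<a\le2$, the sample mean is asymptotically normal, while both normalized distances diverge.

Is this gap caused by the bias alone? For a fixed direction, a variance bound shows that it is. The direction selected by $MSW_1$, however, depends on the data. One could expect it to collect the fluctuations from many scales of the tail with a common sign, and to produce a random term as large as $\Lambda_{2,1}(X)$. We show that this never happens. Once the expectation has been subtracted in each direction, the whole family of projected distances fluctuates no more than the sample mean.

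\subsection{Contributions}
The results of this paper are the following.
\begin{itemize}
\item We bound the uniform deviation of the projected distances from their expectations by the error of the sample mean. The constant is universal and only integrability is assumed (Theorem \ref{t:main}).
\item We prove that a finite second moment is necessary and sufficient for the central limit theorem for the centered sliced process, and for the centered $SW_1$ (Theorem \ref{t:clt}).
\item Under a second moment we approximate the law of $MSW_1$ in the Kolmogorov distance (Theorem \ref{t:approx}), and we show that a limit law need not exist (Proposition \ref{p:ex}).
\item We show that the bootstrap two-sample tests are valid under second moments, including the cases where the test statistics diverge (Theorem \ref{t:boot}).
\end{itemize}

\subsection{Related works}
On the real line, del Barrio, Gin\'e and Matr\'an \cite{BGM} identified the condition $\Lambda_{2,1}(X)<\infty$. They also proved that $\sqrt n\,W_1(\mu_n,\mu)$ converges after centering when the variance is finite \cite[Theorem 5.1]{BGM}. This is the closest predecessor of our Theorem \ref{t:clt}. The survey \cite{BGLR} extends it to two different measures, and records the Efron--Stein bound $\operatorname{Var}W_1(\mu_n,\nu)\le \E\|X-\E X\|^2/n$. Centering at the expectation is used for $p>1$ in \cite{BL} and, for the Sliced distance, in \cite{RBL}. These results concern a single random variable and do not control all directions simultaneously.

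In $\R^d$, the uncentered limit law of $SW_1$ is proved in \cite{XH} under $\Lambda_{2,1}(X)<\infty$, and in \cite{GKRS} under a moment of order $2+\delta$. For $MSW_1$, both papers use a moment of order $4+\delta$. Limit theorems for the process indexed by directions are given in \cite{XNW,HMWM} for compactly supported measures. Bartl and Mendelson \cite{BM} bound max-Sliced distances of isotropic measures with more than four moments. Boedihardjo \cite{Bo} bounds $\E\,MSW_1(\mu_n,\mu)$ free of the dimension under a moment of order $2+\delta$. For general measures he compares it with the error of the sample mean up to a factor $\sqrt{\log n}$, using majorizing measures. All these bounds treat bias and fluctuation together. Further tests based on sliced distances are studied in \cite{HL,TS}.

Our proof uses the decomposition theorem of Bednorz and Martynek \cite{BMa}, which was conjectured by Talagrand and rests on \cite{BLa}. It also uses the piecewise linearity of the Lov\'asz extension of a set function \cite{Lo}. The main new ingredient is a Bernstein inequality for the increments of a reflected random walk (Lemma \ref{l:walk}).

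\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, $\sigma$ for the uniform probability on $\Sd$, and $\mathcal P_p(\R^d)$ for the laws with a finite $p$-th moment. The image of $\mu$ under $f$ is $f_\#\mu$, and $\mu f=\int f\,d\mu$. For $X\sim\mu$ in $\R^d$, the covariance matrix is $\Sigma$, and
\[Q(t)=P(\|X\|>t),\qquad \tau_R(\mu)=\big(\E\|X\|^2I_{\|X\|>R}\big)^{1/2}.\]
The class of half-spaces $H_{\theta,t}=\{x:\theta^Tx>t\}$ is denoted by $\mathcal H$. For an integrable random variable $U$, we put $U^\circ=U-\E U$. The $\epsilon_i$ are independent random signs. The positive constants $c,C$ are universal, $c_d,C_d$ depend only on $d$, and all may change from line to line.

\section{Background}
\subsection{The Sliced Process}
Let $\mu_n$ and $\mu'_m$ be the empirical measures of independent samples $X_1,\dots,X_n$ and $X'_1,\dots,X'_m$ from $\mu$. We always take $1\le n\le m\le\infty$ and set $\mu'_\infty=\mu$, so that $m=\infty$ is the one-sample case. In limit theorems $n\to\infty$ and $m=m(n)$ is arbitrary. For $f\in L^1(\mu)$, let
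\[D(f)=W_1(f_\#\mu_n,f_\#\mu'_m)=\int_{\R}|(\mu_n-\mu'_m)(f>t)|\,dt .\]
When $f(x)=\theta^Tx$ we write $D(\theta)$, which is continuous in $\theta$. With $r=(1/n+1/m)^{-1/2}$, the bias and the centered sliced process are
\[b_{n,m}(\theta)=r\,\E D(\theta),\qquad Z_{n,m}(\theta)=rD(\theta)-b_{n,m}(\theta).\]
We omit the index $m$ when $m=\infty$. Let $\Gamma$ denote either of the functionals
\[z\mapsto\int z\,d\sigma,\qquad z\mapsto\max_\theta z(\theta)\]
on $C(\Sd)$. Then $\Gamma(D)$ is $SW_1(\mu_n,\mu'_m)$ or $MSW_1(\mu_n,\mu'_m)$. Both functionals are convex, monotone and 1-Lipschitz.

\subsection{Empirical Processes and Chaining}
Let $G$ be the centered Gaussian process on $\mathcal H$ with covariance $\mu(H\cap H')-\mu(H)\mu(H')$. The class $\mathcal H$ is a VC class. It is therefore totally bounded for the distance $\mu(H\triangle H')$, and $G$ has bounded, uniformly continuous paths. We use symmetrization, the contraction principle and Gaussian concentration as in \cite{LT}, together with four further results. In the last two, $\gamma_1$ and $\gamma_2$ are Talagrand's chaining functionals.

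\smallskip
(F1) \cite[Section 2.8.3]{VW} Suppose that $\sup_{H,H'\in\mathcal H}|(\mu^{(n)}-\mu)(H\cap H')|\to0$. Then the empirical process of a sample from $\mu^{(n)}$, of size tending to infinity, converges in law to $G$ in $\ell^\infty(\mathcal H)$.

(F2) \cite[Theorem 2.14.1]{VW} For $t>0$ we have $\E\sup_\theta|(\mu_n-\mu)(H_{\theta,t})|\le C_d\sqrt{Q(t)/n}$. This is the maximal inequality for a VC class with envelope $I_{\|x\|>t}$.

(F3) \cite[Theorem 2.2.23]{Ta} If a centered process on a finite set $T$ satisfies
\[P(|U_s-U_t|\ge u)\le2\exp\big(-c\min\{u^2/d_2(s,t)^2,\ u/d_1(s,t)\}\big)\]
for two distances $d_1,d_2$, then $\E\max_{s,t}|U_s-U_t|\le C(\gamma_2(T,d_2)+\gamma_1(T,d_1))$.

(F4) \cite[Theorem 2]{BMa} Let $(P_i)$ be a Poisson point process with finite intensity $\nu$, and let $T\ni0$ be a finite class of bounded measurable functions. There are finite classes $T_1\ni0$ and $T_2$ such that $T\subset T_1+T_2$ and
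\[\gamma_2(T_1,L^2(\nu))+\gamma_1(T_1,L^\infty(\nu))+\E\max_{f\in T_2}\sum_i|f(P_i)|\le C\,\E\max_{f\in T}\sum_i\epsilon_if(P_i).\]

\section{Uniform Concentration of the Projected Distances}
The main inequality does not use linearity of the projections, so we state it on an arbitrary probability space.

\begin{theorem}\label{t:main}
There is a universal constant $C$ with the following property. For every probability space $(\mathcal X,\mu)$, every countable class $\F\subset L^1(\mu)$, all $1\le n\le m\le\infty$ and every convex nondecreasing $\Phi:[0,\infty)\to[0,\infty)$,
\[\E\,\Phi\Big(\sup_{f\in\F}|D(f)-\E D(f)|\Big)\le\E\,\Phi\Big(C\sup_{f\in\F}|(\mu_n-\mu)f|\Big).\]
\end{theorem}

Let $\bar X_n$ be the sample mean. A countable dense set of directions gives the next statement.

\begin{corollary}\label{c:lin}
For $\mu\in\mathcal P_1(\R^d)$ and $\Phi$ as above,
\[\E\,\Phi\Big(\max_{\theta\in\Sd}|D(\theta)-\E D(\theta)|\Big)\le\E\,\Phi\big(C\|\bar X_n-\E X\|\big).\]
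In particular, for $\mu\in\mathcal P_2(\R^d)$,
\[\E\Big(MSW_1(\mu_n,\mu'_m)-\max_{\theta\in\Sd}\E D(\theta)\Big)^2\le\frac{C\operatorname{tr}\Sigma}{n}.\]
\end{corollary}

The first inequality holds in the same way for any norm, with $\theta$ ranging over the dual unit ball.

\begin{remark}
By Kantorovich duality, $D(f)$ is the supremum of $(\mu_n-\mu'_m)(\phi\circ f)$ over all 1-Lipschitz $\phi$. The classical contraction principle treats one fixed $\phi$. Theorem \ref{t:main} says that the supremum over $\phi$ costs only the deterministic term $\E D(f)$. This term cannot be dropped, since $\sqrt n\,\E D(f)$ may diverge for $f\in L^2(\mu)$.

The right side of Corollary \ref{c:lin} cannot be reduced in general, apart from the constant. For the standard Gaussian measure and $m=\infty$ we have $D(\theta)\ge|\theta^T\bar X_n|$ and $\E D(\theta)\le C/\sqrt n$. Hence $\max_\theta|D(\theta)^\circ|\ge\|\bar X_n\|-C/\sqrt n$, while $\|\bar X_n\|$ is of order $\sqrt{d/n}$.
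\end{remark}

\begin{remark}
If $X$ is sub-Gaussian with variance proxy $v$, then $\E\exp(n\|\bar X_n-\E X\|^2/(4v))\le2^{d/2}$. Corollary \ref{c:lin} then yields
\[P\Big(\max_\theta|D(\theta)-\E D(\theta)|\ge t\Big)\le2^{d/2}e^{-cnt^2/v}.\]
The bound in \cite{XH} for the deviation of $MSW_1$ from its mean is $2e^{-nt^2/(32dv)}$, in which the dimension divides the exponent.
\end{remark}

The idea of the proof is as follows. On a finite space, $D(f)$ is linear in $f$ as long as the order of the values of $f$ is fixed. After Poissonization, its coefficients are the increments of a reflected random walk. We show that these increments satisfy the same Bernstein inequality as independent variables. Every chaining bound for the linear process therefore applies to $D^\circ$, and (F4) shows that this is enough.

\section{Central Limit Theorem for the Centered Sliced Distance}
For $R>0$, define the continuous process
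\[Z^R(\theta)=\int_{-R}^R\big(|G(H_{\theta,t})|-\E|G(H_{\theta,t})|\big)\,dt .\]

\begin{theorem}\label{t:clt}
For $\mu\in\mathcal P_1(\R^d)$, the following statements are equivalent.

(1) $\E\|X\|^2<\infty$.

(2) $Z_n$ converges in law in $C(\Sd)$.

(3) $\sqrt n\,(SW_1(\mu_n,\mu)-\E\,SW_1(\mu_n,\mu))$ converges in law.

(4) $\sqrt n\,(SW_1(\mu_n,\mu)-a_n)$ is stochastically bounded for some real sequence $(a_n)$.

\noindent When they hold, there is a continuous process $Z$ with $\E\|Z^R-Z\|_\infty^2\to0$ as $R\to\infty$. Moreover, $Z_{n,m}\xrightarrow{d}Z$ in $C(\Sd)$, and the limit in (3) is $\int Z\,d\sigma$.
\end{theorem}

\begin{remark}
Theorem \ref{t:clt} separates the two roles of the condition in \cite{XH}. The second moment governs the fluctuations, and $\Lambda_{2,1}(X)<\infty$ is needed only to keep the bias bounded. In general the two terms in the integrand of $Z^R$ are not separately integrable over $\R$.
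\end{remark}

\section{Limit Behavior of the Max-Sliced Distance}
The bias cannot be taken out of the maximum, because it helps to determine the maximizing direction. It therefore stays inside the approximation. We assume below that $\Sigma$ is invertible; otherwise one can work in the affine hull of the support.

\begin{theorem}\label{t:approx}
Let $\mu\in\mathcal P_2(\R^d)$ have an invertible covariance matrix. For both choices of $\Gamma$,
\[\sup_{x\in\R}\Big|P\big(r\,\Gamma(D)\le x\big)-P\big(\Gamma(Z+b_{n,m})\le x\big)\Big|\to0 .\]
\end{theorem}

\begin{corollary}\label{c:msw}
Let $\mu\in\mathcal P_2(\R^d)$ and $\beta_n=\max_\theta b_n(\theta)$.

(1) If $\Lambda_{2,1}(X)<\infty$, then $\sqrt n\,MSW_1(\mu_n,\mu)\xrightarrow{d}\max_\theta\int_\R|G(H_{\theta,t})|\,dt$.

(2) If $\Lambda_{2,1}(X)=\infty$, then $\beta_n\to\infty$, while $\sqrt n\,MSW_1(\mu_n,\mu)-\beta_n$ is bounded in $L^2$.

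(3) If $\mu$ is rotation invariant, then $\sqrt n\,MSW_1(\mu_n,\mu)-\beta_n\xrightarrow{d}\max_\theta Z(\theta)$.
\end{corollary}

Without symmetry, the centered max-Sliced distance can behave differently from the centered Sliced distance.

\begin{proposition}\label{p:ex}
There exists $\mu\in\mathcal P_2(\R^2)$ such that $\sqrt n\,(MSW_1(\mu_n,\mu)-a_n)$ does not converge in law for any real sequence $(a_n)$.
\end{proposition}

\section{Application}
\subsection{Two-Sample Testing}
Let $\mu_n$ and $\nu_m$ be the empirical measures of independent samples from $\mu$ and $\nu$, with $n\le m<\infty$. To test $\mu=\nu$, let $T$ be $r\,SW_1(\mu_n,\nu_m)$ or $r\,MSW_1(\mu_n,\nu_m)$. Let $T^B$ be the same statistic computed from independent samples of sizes $n$ and $m$ drawn from the pooled measure $\hat\mu=(n\mu_n+m\nu_m)/(n+m)$. We write $P^B$ for the probability given the data. For $\alpha\in(0,1)$, let $\hat c$ be the $(1-\alpha)$-quantile of $T^B$ under $P^B$.

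\begin{theorem}\label{t:boot}
Let $\mu,\nu\in\mathcal P_2(\R^d)$.

(1) If $\mu=\nu$ and $\Sigma$ is invertible, then $\sup_x|P^B(T^B\le x)-P(T\le x)|\to0$ in probability, and $P(T>\hat c)\to\alpha$.

(2) If $\mu\ne\nu$, then $P(T>\hat c)\to1$.
\end{theorem}

\begin{remark}
These tests are justified in \cite{XH} under $\Lambda_{2,1}<\infty$ for $SW_1$ and under $4+\delta$ moments for $MSW_1$, by showing that $T$ and $T^B$ have the same limit law. In Theorem \ref{t:boot}, $T$ may tend to infinity under the null hypothesis. The test remains valid because the bootstrap reproduces the divergent bias up to an additive $o_P(1)$, uniformly in the direction.
\end{remark}

\section{Concluding Remarks}
We have shown that the empirical sliced process is a deterministic function plus an error controlled by the sample mean. This extends the distributional theory of $SW_1$ and $MSW_1$ to measures with a finite second moment.

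Theorem \ref{t:main} is free of the dimension, but our limit theorems are for fixed $d$. Necessity of the second moment is proved for the process and for $SW_1$, and is not claimed for $MSW_1$ alone. It remains open whether Corollary \ref{c:lin} can be reversed for every $\mu$ and large $n$ with a universal constant, and what replaces it for $p>1$.

\section{Appendix}
\subsection{Two lemmas on random walks}
We first smooth the absolute value. Fix an even Schwartz probability density $w$ whose Fourier transform $\hat w$ is supported in $(-1,1)$. For instance, normalize the square of the Fourier transform of a nonzero real even function in $C_c^\infty(-\frac12,\frac12)$. Define $\rho$ by $\rho''=2w$ and $\rho(0)=\rho'(0)=0$. Then
\begin{equation}\label{e:rho}
|\rho'|\le1,\qquad 0\le|y|-\rho(y)\le\min(|y|,C).
\end{equation}
Let $\kappa$ be any finite measure on $[-1,1]$ with $\int z^2d\kappa=1$, and let $(Y_t)$ be the centered L\'evy process with
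\[\E e^{i\omega Y_t}=e^{t\Psi(\omega)},\qquad\Psi(\omega)=\int(e^{i\omega z}-1-i\omega z)\,d\kappa(z).\]
The constants below do not depend on $\kappa$.

\begin{lemma}\label{l:ker}
The function $u(t,y)=\E\rho'(y+Y_t)$ satisfies
\[|\partial_tu(t,y)|\le Cq_y(t),\qquad q_y(t):=\min\big\{(1+|y|)^{-2},\,(1+|y|)t^{-3/2}\big\}.\]
For every $y$, the function $q_y$ is nonincreasing and $\int_0^\infty q_y(t)\,dt=3$.
\end{lemma}

\begin{proof}
The last assertion is a direct computation. Fourier inversion gives $\rho'(y)=\frac1\pi\int\hat w(\omega)\frac{\sin\omega y}{\omega}d\omega$, so
\[\partial_tu(t,y)=\frac1\pi\operatorname{Im}\int_{-1}^1a(\omega)e^{t\Psi(\omega)}e^{i\omega y}\,d\omega,\qquad a(\omega)=\hat w(\omega)\frac{\Psi(\omega)}{\omega}.\]
For $|\omega|\le1$, Taylor's formula yields
\[\operatorname{Re}\Psi\le-\omega^2/3,\quad|\Psi|\le\omega^2,\quad|\operatorname{Im}\Psi|\le|\omega|^3,\quad|\Psi'|\le|\omega|,\quad|\Psi''|\le1,\quad|\Psi'''|\le1.\]
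It follows that
\[|\operatorname{Im}(\Psi e^{t\Psi+i\omega y})|\le e^{-t\omega^2/3}\big(|\omega|^3+\omega^2(t|\omega|^3+|\omega y|)\big).\]
Since $\hat w$ is real and $|\hat w|\le1$, dividing by $|\omega|$ and integrating gives $|\partial_tu|\le C(1+|y|)t^{-3/2}$.

Next, $\Psi(\omega)/\omega=\int_0^1\Psi'(s\omega)ds$ implies $|a|\le|\omega|$ and $|a'|,|a''|\le C$. In particular $|\partial_tu|\le C$. Moreover,
\[|(ae^{t\Psi})''|=|a''+2ta'\Psi'+ta\Psi''+t^2a\Psi'^2|\,|e^{t\Psi}|\le C(1+t|\omega|+t^2|\omega|^3)e^{-t\omega^2/3}.\]
The integral of the right side over $[-1,1]$ is bounded uniformly in $t$. Two integrations by parts give $|\partial_tu|\le C/y^2$, which completes the proof.
\end{proof}

\begin{lemma}\label{l:walk}
Let $\eta>0$, let $\xi_1,\dots,\xi_K$ be independent copies of $Y_\eta$, and let $S_j=\xi_1+\dots+\xi_j$, $S_0=0$. For $h\in\R^K$ put
\[A(h)=\sum_{j=1}^Kh_j\big(\rho(S_j)-\rho(S_{j-1})\big).\]
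If $\|h\|_\infty\le c$, then $\E\exp(A(h)^\circ)\le\exp(C\eta\sum_jh_j^2)$.
\end{lemma}

\begin{proof}
Put $h_j=0$ for $j>K$, and let $\E_j$ be the conditional expectation given $\xi_1,\dots,\xi_j$. Then $\E_jA(h)$ equals $\varphi_j(S_j)$ plus a function of $\xi_1,\dots,\xi_{j-1}$, where
\[\varphi_j(y)=h_j\rho(y)+\sum_{k\ge1}h_{j+k}\,\E\big[\rho(y+Y_{k\eta})-\rho(y+Y_{(k-1)\eta})\big].\]
By Lemma \ref{l:ker},
\[|\varphi_j'(y)|\le|h_j|+C\sum_{k\ge1}|h_{j+k}|\int_{(k-1)\eta}^{k\eta}q_y(t)\,dt .\]
The integrals are nonincreasing in $k$ and their sum is $3$. Summation by parts therefore gives, for every $y$,
\[|\varphi_j'(y)|\le L_j:=|h_j|+C\sup_{l\ge1}\frac1l\sum_{k=1}^l|h_{j+k}| .\]
The Hardy--Littlewood maximal inequality on $\ell^2$ gives $\sum_jL_j^2\le C\sum_jh_j^2$. Also $L_j\le1$ if $c$ is small enough.

The martingale differences of $A(h)$ are $d_j=\varphi_j(S_j)-\E_{j-1}\varphi_j(S_j)$. Let $\xi,\xi'$ be independent copies of $Y_\eta$. The variable $\varphi_j(y+\xi)-\varphi_j(y+\xi')$ is symmetric and bounded in modulus by $L_j|\xi-\xi'|$. Jensen's inequality thus yields
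\[\E_{j-1}e^{d_j}\le\E\cosh(L_j(\xi-\xi'))=\exp\Big(2\eta\int(\cosh(L_jz)-1)\,d\kappa(z)\Big)\le e^{2\eta L_j^2}.\]
The $L_j$ are deterministic, so iterating over $j$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}
\begin{proof}
By monotone convergence we may take $\F$ finite. In Steps 1--4 we prove that
\begin{equation}\label{e:first}
n\,\E\max_{f\in\F}|D(f)^\circ|\le C\mathcal S,\qquad\mathcal S:=n\,\E\max_{f\in\F}|(\mu_n-\mu)f| .
\end{equation}

\textbf{Step 1: Reductions.} Since $|D(f)-D(g)|\le(\mu_n+\mu'_m)|f-g|$, both sides of \eqref{e:first} are continuous under $L^1$ approximation of the functions. We may thus assume that $\mathcal X$ is finite. Both sides are then continuous in the weights of $\mu$, so we may take the weights rational. After splitting atoms, $\mu$ is uniform on $\{1,\dots,K\}$. Adding a constant to $f$ changes neither side, so we assume that $\mu f=0$ on $\F$. We also assume that $0\in\F$.

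Symmetrization gives $\E\max_f|\sum_{i\le n}\epsilon_if(X_i)|\le2\mathcal S$. Put $F=\max_{f\in\F}|f|$. Conditionally on the sample, Jensen's and Khintchine's inequalities give, respectively,
\begin{equation}\label{e:env}
\E\max_{i\le n}F(X_i)\le2\mathcal S,\qquad\sqrt n\max_f\mu|f|\le\max_f\E\Big(\sum_{i\le n}f(X_i)^2\Big)^{1/2}\le C\mathcal S.
\end{equation}
Extend both samples to infinite sequences. Let $\psi(j)=\E\max_f\sum_{i\le j}|f(X_i)|$ and $l=\lceil\sqrt n\rceil\le n$. By symmetrization, contraction and \eqref{e:env}, $\psi(l)\le l\max_f\mu|f|+C\mathcal S\le C\mathcal S$. As $\psi$ is nondecreasing and subadditive,
\begin{equation}\label{e:psi}
\psi(j)\le C(1+j/\sqrt n)\,\mathcal S\qquad(j\ge0).
\end{equation}

\textbf{Step 2: Poissonization and smoothing.} Let $N,N'$ be independent Poisson variables with means $n,m$, independent of the samples. Put
\[\Xi=\sum_{i\le N}\delta_{X_i}-\frac nm\sum_{i\le N'}\delta_{X'_i},\qquad V(f)=\int_0^\infty\rho\big(\Xi(f>t)\big)\,dt .\]
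For $m=\infty$, the measure subtracted in $\Xi$ is $n\mu$. The variables $\xi_j=\Xi(\{j\})$ are independent copies of $Y_\eta$, where
\[\eta=\frac{n+n^2/m}{K}\le\frac{2n}K,\qquad\kappa=\frac{n\delta_1+m\delta_{-n/m}}{K\eta}\quad(\kappa=\delta_1\text{ if }m=\infty).\]
We claim that
\begin{equation}\label{e:pois}
\E\max_{f\in\F}|nD(f)-V(f)-V(-f)|\le C\mathcal S .
\end{equation}
The measure $\Xi_0=n(\mu_n-\mu'_m)$ has total mass zero, so
\[nD(f)=\int_0^\infty\big(|\Xi_0(f>t)|+|\Xi_0(-f>t)|\big)\,dt .\]
Replacing $\Xi_0$ by $\Xi$ changes this integral by at most $|\Xi-\Xi_0|(|f|)$. By \eqref{e:psi}, the expected maximum of this error is at most
\[\E\psi(|N-n|)+\frac nm\,\E\psi(|N'-m|)\le C\mathcal S,\]
where the second term is absent if $m=\infty$. By \eqref{e:rho}, replacing next the absolute value by $\rho$ changes the integral by at most $2\int_0^\infty\min(C,|\Xi|(F>t))\,dt$. The expectation of this bound is at most
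\[C\int_0^\infty\min(1,n\mu(F>t))\,dt\le C\,\E\max_{i\le n}F(X_i)\le C\mathcal S .\]
Here we used the elementary inequalities
\begin{equation}\label{e:min}
\tfrac12\min(1,kp)\le1-(1-p)^k\le\min(1,kp),\qquad k\in\mathbb N,\ 0\le p\le1.
\end{equation}
This proves \eqref{e:pois}.

\textbf{Step 3: Increments of $V$.} For a permutation $\pi$ of $\{1,\dots,K\}$, let $S^\pi_j=\sum_{i\le j}\xi_{\pi(i)}$. On the closed cone $f(\pi(1))\ge\dots\ge f(\pi(K))\ge0$, summation by parts shows that $V$ coincides with the linear functional
\[A_\pi(f)=\sum_{j=1}^Kf(\pi(j))\big(\rho(S^\pi_j)-\rho(S^\pi_{j-1})\big).\]
Let $f,g$ be arbitrary, and note that $V(f)=V(f^+)$. The segment from $g^+$ to $f^+$ splits into finitely many pieces, each contained in one cone. If the $i$-th piece has relative length $\ell_i$ and lies in the cone of $\pi_i$, then
\[V(f)-V(g)=\sum_i\ell_iA_{\pi_i}(f^+-g^+),\qquad\sum_i\ell_i=1 .\]
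The $\ell_i$ and $\pi_i$ are deterministic, and Lemma \ref{l:walk} applies to each $A_{\pi_i}$. By convexity of the exponential and $|f^+-g^+|\le|f-g|$,
\[\E\exp\big(s(V(f)^\circ-V(g)^\circ)\big)\le\exp\big(Cs^2\|f-g\|_{L^2(n\mu)}^2\big)\quad\text{if }|s|\,\|f-g\|_\infty\le c .\]
By Chernoff's bound, $V^\circ$ satisfies the hypothesis of (F3) with the distances of $L^2(n\mu)$ and $L^\infty$.

\textbf{Step 4: Decomposition.} Splitting the sum into blocks of length $n$ gives
\[\E\max_f\Big|\sum_{i\le N}\epsilon_if(X_i)\Big|\le(1+\E N/n)\,2\mathcal S=4\mathcal S.\]
By (F4), $\F\subset T_1+T_2$ with $0\in T_1$ and
\[\gamma_2(T_1,L^2(n\mu))+\gamma_1(T_1,L^\infty)+\E\max_{f\in T_2}\sum_{i\le N}|f(X_i)|\le C\mathcal S .\]
(To use (F4) only for atomless intensities, regard each point as an interval and average the resulting functions over these intervals. None of the three terms increases.)

Since $V(0)=0$, Step 3 and (F3) give $\E\max_{T_1}|V^\circ|\le C\mathcal S$. For the other part, \eqref{e:rho} gives $|V(f_1+f_2)-V(f_1)|\le|\Xi|(|f_2|)$. A Poisson process of intensity $m\mu$ is dominated by a sum of $\lceil m/n\rceil$ processes of intensity $n\mu$. Using this, or Jensen's inequality when $m=\infty$, we obtain
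\[\E\max_{f\in T_2}|\Xi|(|f|)\le3\,\E\max_{f\in T_2}\sum_{i\le N}|f(X_i)|\le C\mathcal S .\]
Hence $\E\max_\F|V^\circ|\le C\mathcal S$. The same bound holds for $-\F$, and \eqref{e:pois} yields \eqref{e:first}.

\textbf{Step 5: Convex functions.} Let $U=\max_\F|D(f)^\circ|$ and $U'=\max_\F|(\mu_n-\mu)f|$. Apply \eqref{e:first} on $(\mathcal X^k,\mu^{\otimes k})$ to the functions $x\mapsto f(x_j)$, $f\in\F$, $j\le k$. For independent copies of $U$ and of $U'$, this gives
\[\E\max_{j\le k}U_j\le C\,\E\max_{j\le k}U'_j\qquad(k\in\mathbb N).\]
We conclude by a classical majorization argument. For real $k\ge1$, let
\[J_k(U)=\int_0^\infty\min(1,kP(U>t))\,dt.\]
By \eqref{e:min} and $J_k\le J_{\lceil k\rceil}\le2J_k$, there is a universal $C_1$ with $J_k(U)\le J_k(C_1U')$ for all real $k\ge1$. Given $u\ge0$ with $P(U>u)>0$, choose $k=1/P(U>u)$. Then
\[u+k\,\E(U-u)^+=J_k(U)\le J_k(C_1U')\le u+k\,\E(C_1U'-u)^+ .\]
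Thus $\E(U-u)^+\le\E(C_1U'-u)^+$ for all $u\ge0$. Finally, $\Phi(x)-\Phi(0)$ is an integral of the functions $(x-u)^+$ against a positive measure in $u$, and the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{t:clt}: sufficiency}
We allow the sampling distribution to vary with $n$, as this is needed for the bootstrap.

\begin{lemma}\label{l:tri}
Let $\mu\in\mathcal P_2(\R^d)$. Then the limit $Z$ in Theorem \ref{t:clt} exists. Suppose that $\mu^{(n)}\in\mathcal P_2(\R^d)$ satisfies the hypothesis of (F1), and that $\tau_R(\mu^{(n)})\to\tau_R(\mu)$ for every $R\in\mathbb N$. Then the process $Z_{n,m}$ built from $\mu^{(n)}$ converges in law to $Z$ in $C(\Sd)$.
\end{lemma}

\begin{proof}
Draw the samples from $\mu^{(n)}$ and put $\G_n=r(\mu_n-\mu'_m)$. This is a combination of independent empirical processes with coefficients whose squares sum to one. Hence $\G_n\xrightarrow{d}G$ by (F1). We have $\E\G_n(H)^2\le1$, and for each $L$ the maps $z\mapsto\min(|z(H)|,L)$ are uniformly bounded and 1-Lipschitz. Therefore
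\begin{equation}\label{e:means}
\sup_{H\in\mathcal H}\big|\E|\G_n(H)|-\E|G(H)|\big|\to0 .
\end{equation}
Define $Z_n^R$ as $Z^R$, with $\G_n$ in place of $G$. It has continuous paths. By \eqref{e:means} and the continuous mapping theorem, $Z_n^R\xrightarrow{d}Z^R$ in $C(\Sd)$, jointly for finitely many values of $R$.

The remainder is again a centered Wasserstein process. Indeed, with
\[f_\theta(x)=(\theta^Tx-R)^+=(\theta^Tx\,I_{\|x\|>R}-R)^+,\]
we have $Z_{n,m}(\theta)-Z_n^R(\theta)=rD(f_\theta)^\circ+rD(f_{-\theta})^\circ$. Theorem \ref{t:main} with $\Phi(x)=x^2$, followed by symmetrization and contraction, gives
\begin{equation}\label{e:tail}
\E\|Z_{n,m}-Z_n^R\|_\infty^2\le\frac Cn\,\E\Big\|\sum_{i\le n}\epsilon_iX_iI_{\|X_i\|>R}\Big\|^2=C\tau_R(\mu^{(n)})^2 .
\end{equation}
Take first $\mu^{(n)}=\mu$ and let $n\to\infty$. We get $\E\|Z^R-Z^{R'}\|_\infty^2\le C\tau_R(\mu)^2$ for $R<R'$, so $Z$ exists. For general $\mu^{(n)}$, the right side of \eqref{e:tail} vanishes as $n\to\infty$ and then $R\to\infty$. Together with $Z_n^R\xrightarrow{d}Z^R$ and $Z^R\to Z$, this proves the convergence.
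\end{proof}

Lemma \ref{l:tri} gives (1)$\Rightarrow$(2) and the last assertions of Theorem \ref{t:clt}. Integration against $\sigma$ gives (2)$\Rightarrow$(3), and (3)$\Rightarrow$(4) is immediate.

\subsection{Proof of Theorem \ref{t:clt}: necessity}
We use the classical formula
\begin{equation}\label{e:cov}
\operatorname{Cov}(|U|,|U'|)=\frac2\pi\,aa'\int_0^{s}\arcsin x\,dx
\end{equation}
for centered jointly Gaussian variables with standard deviations $a,a'$ and correlation $s$.

\begin{proof}
Assume that (4) holds and that $\E\|X\|^2=\infty$. Then $s_R^2:=\E\|X\|^2I_{\|X\|\le R}\to\infty$. Let $\lambda$ be the measure $2\,d\sigma(\theta)dt$ on the half-spaces $H_{\theta,t}$ with $t>0$, and let $\lambda_R$ be its restriction to $t\le R$. We have
\[SW_1(\mu_n,\mu)=\int|(\mu_n-\mu)(H)|\,d\lambda(H),\qquad\lambda\{H:x\in H\}\le\|x\| .\]

\textbf{Step 1: Resampling inside a ball.} Let $B=\{\|x\|\le R\}$, with $R$ so large that $\mu(B)\ge1/2$. Replace each $X_i\in B$ by an independent draw from $\mu(\cdot\,|B)$, and call the new empirical measure $\tilde\mu_n$. It has the same law as $\mu_n$. By (4), the variables
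\[\sqrt n\,\big(SW_1(\mu_n,\mu)-SW_1(\tilde\mu_n,\mu)\big)\]
are stochastically bounded, uniformly in $n$ and $R$. The two empirical measures agree on $H_{\theta,t}$ for $t>R$. By the central limit theorem for VC classes, applied to the pairs of old and new points, these variables converge in law to $\int(|G|-|\tilde G|)\,d\lambda_R$ for a Gaussian pair $(G,\tilde G)$.

Let $\W,\W'$ be independent white noises with intensity $\mu$, and put $\tilde\W(H)=\W(H\setminus B)+\W'(H\cap B)$. Comparing covariances shows that we may take
\begin{align*}
G(H)&=\W(H)-\mu(H)\W(\R^d),\\
\tilde G(H)&=\tilde\W(H)+\mu(H|B)\big(\W(B)-\W'(B)\big)-\mu(H)\W(\R^d).
\end{align*}
Since $\int\mu(H)\,d\lambda\le\E\|X\|$, the limit differs by at most $C\,\E\|X\|$ in $L^1$ from
\[\Delta_R=\int\big(|\W(H)|-|\tilde\W(H)|\big)\,d\lambda_R(H).\]
Hence $\Delta_R$ is stochastically bounded as $R\to\infty$.

\textbf{Step 2: The fourth moment.} Given $\W$ outside $B$, the variable $\Delta_R$ is the difference of two independent copies of one functional of the white noise on $B$. Shifting this noise by $h\in L^2(B,\mu)$ changes the functional by at most $\int_B|h(x)|\,\|x\|\,d\mu\le s_R\|h\|_{L^2(\mu)}$. Gaussian concentration gives $\E\Delta_R^4\le Cs_R^4$.

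\textbf{Step 3: The second moment.} For $0\le s'\le s\le1$ we have $\int_{s'}^s\arcsin x\,dx\ge(s-s')^2/2$. With the convention $0/0=0$, formula \eqref{e:cov} gives
\begin{align*}
\E\Delta_R^2&\ge\frac2\pi\iint\frac{\mu(H\cap H'\cap B)^2}{\sqrt{\mu(H)\mu(H')}}\,d\lambda_R(H)\,d\lambda_R(H')\\
&=\frac2\pi\,\E\Big[I_{X,X'\in B}\Big(\int\frac{I_{X,X'\in H}}{\sqrt{\mu(H)}}\,d\lambda_R(H)\Big)^2\Big],
\end{align*}
where $X'$ is an independent copy of $X$.

For $k\ge0$, put $R_k=2^{-k}R$ and $p_k=P(R_k/2<\|X\|\le R_k)$. Partition $\Sd$ into $C_d$ sets of diameter at most $1/4$. With probability at least $c_dp_k^2$, both $X$ and $X'$ lie in the $k$-th shell and have their directions in the same set. On this event they belong to $H_{\theta,t}$ whenever $\theta$ is within $1/4$ of $X/\|X\|$ and $R_k/8\le t\le R_k/4$. These half-spaces have $\mu$-measure at most $Q(R_k/8)$. Therefore, by the Cauchy--Schwarz inequality,
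\[\E\Delta_R^2\ge c_d\sum_k\frac{R_k^2p_k^2}{Q(R_k/8)}\ge c_d\frac{(\sum_kR_k^2p_k)^2}{\sum_kR_k^2Q(R_k/8)}\ge\frac{c_d\,s_R^4}{s_R^2+R^2Q(R)} .\]
The last inequality uses $\sum_kR_k^2p_k\ge s_R^2$ and $\sum_kR_k^2Q(R_k/8)\le\frac43\E\min(R,8\|X\|)^2$.

\textbf{Step 4: Conclusion.} Since $\E\|X\|<\infty$, the series $\sum_{j\ge0}2^jQ(2^j)$ converges. So $Q(R)\le\frac23Q(R/2)$ for infinitely many $R=2^j$. For these $R$,
\[s_R^2\ge\tfrac14R^2\big(Q(R/2)-Q(R)\big)\ge\tfrac18R^2Q(R),\]
and hence $\E\Delta_R^2\ge c_ds_R^2$. Step 2 and the Paley--Zygmund inequality give $P(|\Delta_R|\ge c_ds_R)\ge c_d$. As $s_R\to\infty$, this contradicts Step 1.
\end{proof}

\subsection{Proof of Theorem \ref{t:approx}}
We need an anti-concentration bound that is uniform in the bias.

\begin{lemma}\label{l:anti}
Under the assumptions of Theorem \ref{t:approx},
\[\Omega(\varepsilon):=\sup_{b\in C(\Sd)}\ \sup_{x\in\R}P\big(|\Gamma(Z+b)-x|\le\varepsilon\big)\to0\quad\text{as }\varepsilon\to0.\]
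\end{lemma}

\begin{proof}
After scaling, $\operatorname{Var}(\theta^TX)\ge4$ for all $\theta\in\Sd$. Fix $\delta\in(0,1/2)$ and choose $R$ with $\tau_R(\mu)\le\delta^2$. Let $G_1$ be the conditional expectation of $G$ given its values on a finite net of $\mathcal H$, and let $G_2=G-G_1$. By uniform continuity of $G$, we can choose the net so that
\[4R\,(\E\|G_2\|_\infty^2)^{1/2}\le\delta^2 .\]
Write $G_1(H)=\sum_{j\le k}g_j\int_He_j\,d\mu$. Here the $e_j$ are bounded, centered and orthonormal in $L^2(\mu)$, and $g$ is a standard Gaussian vector independent of $G_2$. The radius $\varrho=\|g\|$ has a bounded density and is independent of $(g/\varrho,G_2)$. All these choices are independent of $b$ and $x$.

In the following integrals, the processes are evaluated at $H_{\theta,t}$. For $s\ge0$, let
\[J_s(\theta)=\int_\R\big(|sG_1/\varrho+G_2|-|G_2|\big)\,dt .\]
Since $|\int_{H_{\theta,t}}e_j\,d\mu|\le\|e_j\|_\infty P(\|X\|\ge|t|)$, this integral converges uniformly in $\theta$ and is continuous in $\theta$. The process
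\[Z-J_\varrho=\lim_{L\to\infty}\int_{-L}^L(|G_2|-\E|G|)\,dt\]
is a function of $G_2$. Thus $M(s)=\Gamma(b+Z-J_\varrho+J_s)$ is a random convex function that is independent of $\varrho$, and $M(\varrho)=\Gamma(Z+b)$.

We next show that $M(\varrho)-M(0)$ is rarely small. Condition on $G_2$. If $\Gamma$ is the integral, let $\varsigma=\sigma$. If it is the maximum, let $\varsigma$ be the point mass at a maximizer of $b+Z-J_\varrho$. In both cases $\varsigma$ is now fixed, and
\[M(\varrho)-M(0)\ge\int J_\varrho\,d\varsigma\ge\int|U_\theta|\,d\varsigma-4R\|G_2\|_\infty-\int|U'_\theta|\,d\varsigma,\]
where
\[U_\theta=\int_{-R}^RG_1\,dt,\qquad U'_\theta=\int_{|t|>R}\operatorname{sign}(G_2)\,G_1\,dt .\]
Both variables are conditionally centered Gaussian. The variance of $\int_{-R}^RG\,dt$ is that of $\theta^TX$ clipped to $[-R,R]$. Hence the standard deviation of $U_\theta$ is at least $2-\delta^2-\delta^2\ge1$. It follows that $P(|U_\theta|\le6\delta)\le5\delta$, and Markov's inequality gives
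\[P\Big(\int|U_\theta|\,d\varsigma<3\delta\Big)\le P\big(\varsigma\{\theta:|U_\theta|\le6\delta\}\ge\tfrac12\big)\le10\delta.\]
Also $U'_\theta=\sum_jg_j\,\mu(e_j\phi)$ for a function $\phi$ with $|\phi(x)|\le\|x\|I_{\|x\|>R}$. By Bessel's inequality its standard deviation is at most $\delta^2$, so $P(\int|U'_\theta|\,d\varsigma>\delta)\le\delta$. Removing the conditioning and using $P(4R\|G_2\|_\infty>\delta)\le\delta$, we obtain
\[P\big(M(\varrho)-M(0)<\delta\big)\le12\delta .\]

Choose $L$ with $P(\varrho>L)\le\delta$. If $s\le L$ and $M(s)-M(0)\ge\delta$, then by convexity $M$ has slope at least $\delta/L$ to the right of $s$. The set of such $s$ with $|M(s)-x|\le\varepsilon$ therefore has diameter at most $2\varepsilon L/\delta$. Since $\varrho$ is independent of $M$ and has a bounded density, $\limsup_{\varepsilon\to0}\Omega(\varepsilon)\le13\delta$. Now let $\delta\to0$.
\end{proof}

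\begin{proof}[Proof of Theorem \ref{t:approx}]
By Theorem \ref{t:clt} and Skorokhod's representation, we may assume that $\|Z_{n,m}-Z\|_\infty\to0$ almost surely. Since $r\,\Gamma(D)=\Gamma(Z_{n,m}+b_{n,m})$ and $\Gamma$ is 1-Lipschitz, the supremum in the theorem is at most $P(\|Z_{n,m}-Z\|_\infty>\varepsilon)+\Omega(\varepsilon)$. Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\subsection{Proof of Corollary \ref{c:msw}}
\begin{proof}
We have $\sqrt n\,MSW_1(\mu_n,\mu)=\max_\theta(Z_n+b_n)$ and $b_n(\theta)=\int\E|\G_n(H_{\theta,t})|\,dt$. The integrand is at most $P(\|X\|\ge|t|)^{1/2}$. If $\Lambda_{2,1}(X)<\infty$, then \eqref{e:means} shows that $b_n(\theta)\to\int\E|G(H_{\theta,t})|\,dt$ uniformly in $\theta$. With Theorem \ref{t:clt}, this gives (1).

If $\Lambda_{2,1}(X)=\infty$, the same holds for some coordinate of $X$. In that direction $\int\E|G(H_{\theta,t})|\,dt=\infty$, so $\beta_n\to\infty$ by Fatou's lemma. The rest of (2) is Corollary \ref{c:lin}. In case (3), $b_n$ is constant on the sphere, and Theorem \ref{t:clt} applies.
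\end{proof}

\subsection{Proof of Proposition \ref{p:ex}}
\begin{proof}
Let $x_k=2^k/k$ for $k\ge2$. Split $\{2,3,\dots\}$ into two sets $I_1,I_2$, and put $h_i(K)=\sum_{k\in I_i,\,k\le K}1/k$. By using alternating blocks of rapidly growing length, we arrange that $h_1,h_2\to\infty$ and that $h_1/h_2$ has lower limit $0$ and upper limit $\infty$.

Let $e_1,e_2$ be the standard basis, let $v_1=1$, and let $v_2\in\{1,2\}$ be chosen later. The measure $\mu$ gives mass $4^{-k}$ to $v_ix_ke_i$ for $k\in I_i$, and the remaining mass to the origin. Its second moment is at most $4\sum k^{-2}$.

Since $\mu$ is carried by the two positive half-axes, $D(\theta)\le|\theta_1|D(e_1)+|\theta_2|D(e_2)$. Equality holds when $\theta_1\theta_2\le0$, because the half-axes are then projected to opposite sides of $0$. Therefore
\begin{equation}\label{e:axes}
\sqrt n\,MSW_1(\mu_n,\mu)=\big\|\big(b_n(e_1)+Z_n(e_1),\ b_n(e_2)+Z_n(e_2)\big)\big\| .
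\end{equation}

Take $n=4^K$. Bounding the contribution of each atom separately gives
\[b_n(e_i)\le v_i\sum_{k\in I_i}x_k\min(2^{-k},2^{K+1}4^{-k})\le2h_i(K)+4 .\]
Conversely, let $k\in I_i$, $3\le k\le K$ and $v_ix_{k-1}<t<v_ix_k$. Then $p=\mu(H_{e_i,t})$ lies in $[4^{-k},1/2]$, so $np\ge1$. Comparing the second and fourth binomial moments gives $\E|\G_n(H_{e_i,t})|\ge c\,2^{-k}$. As $x_k-x_{k-1}\ge2^k/(4k)$, we obtain $b_n(e_i)\ge c\,(h_i(K)-1)$.

Thus the vector $(b_n(e_1),b_n(e_2))$ tends to infinity. Its direction tends to $e_1$ along one subsequence and to $e_2$ along another. After its norm is subtracted, \eqref{e:axes} converges in law to $Z(e_1)$ along the first subsequence and to $Z(e_2)$ along the second. If some centering gave a limit law, these two laws would be translates of each other. Both have mean zero, so they would coincide.

By \eqref{e:cov}, the variance of $Z^R(e_2)$ is positive and nondecreasing in $R$. Hence $Z(e_2)$ has a positive finite variance. This variance is proportional to $v_2^2$, whereas the law of $Z(e_1)$ does not depend on $v_2$. For at least one $v_2\in\{1,2\}$, the two laws are therefore different.
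\end{proof}

\subsection{Proof of Theorem \ref{t:boot}}
\begin{proof}
Write $T^B=\Gamma(Z^B+\hat b)$, where $Z^B$ and $\hat b$ are the centered process and the bias under $\hat\mu$. For independent binomial variables, let
\[\chi(p)=r\,\E\Big|\frac{\mathrm{Bin}(n,p)}n-\frac{\mathrm{Bin}(m,p)}m\Big| .\]
Then $\hat b(\theta)=\int\chi(\hat\mu(H_{\theta,t}))\,dt$ and $\chi(p)=\chi(1-p)\le\min(\sqrt p,2\sqrt n\,p)$. Realizing the binomial variables as counts of uniform samples in $[0,p]$ also shows that $|\chi(p)-\chi(q)|\le\chi(|p-q|)$.

(1) We first compare the two biases. For $t>0$, put $\Delta(t)=\sup_\theta|(\hat\mu-\mu)(H_{\theta,t})|$. By (F2) and the inclusion $H_{\theta,t}\subset\{\|x\|>t\}$,
\[\E\Delta(t)\le\min\big(C_d\sqrt{Q(t)/n},\,2Q(t)\big).\]
Negative values of $t$ are handled by passing to complements. By Jensen's inequality and the substitution $t=\sqrt n\,s$,
\begin{align*}
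\E\|\hat b-b_{n,m}\|_\infty&\le2\int_0^\infty\E\min\big(\sqrt{\Delta(t)},\,2\sqrt n\,\Delta(t)\big)\,dt\\
&\le C_d\int_0^\infty\min\big\{(nQ(\sqrt n\,s))^{1/4},\ nQ(\sqrt n\,s)\big\}\,ds .
\end{align*}
The second moment is finite, so $nQ(\sqrt n\,s)$ tends to zero for each $s>0$ and is at most $\E\|X\|^2/s^2$. The function $\min(s^{-1/2},s^{-2})$ is integrable. By dominated convergence, $\E\|\hat b-b_{n,m}\|_\infty\to0$.

By the Glivenko--Cantelli theorem for VC classes and the law of large numbers, $\hat\mu$ almost surely satisfies the hypotheses of Lemma \ref{l:tri}. Thus $Z^B\xrightarrow{d}Z$ given almost every data sequence. Let $F_n$ be the distribution function of $\Gamma(Z+b_{n,m})$. Arguing as for Theorem \ref{t:approx}, we have almost surely
\[\sup_x|P^B(T^B\le x)-F_n(x)|\le o(1)+\Omega(\|\hat b-b_{n,m}\|_\infty),\]
and the right side tends to zero in probability. Theorem \ref{t:approx} now gives the first assertion.

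Each $F_n$ is continuous by Lemma \ref{l:anti}. For small $\varepsilon>0$, with probability tending to one, $\hat c$ lies between the deterministic numbers $F_n^{-1}(1-\alpha-\varepsilon)$ and $F_n^{-1}(1-\alpha+\varepsilon)$. By Theorem \ref{t:approx}, $\limsup|P(T>\hat c)-\alpha|\le\varepsilon$, which proves the second assertion.

(2) Almost surely, $T/r$ converges to $SW_1(\mu,\nu)$ or $MSW_1(\mu,\nu)$, and this limit is positive. The second moment of $\hat\mu$ is almost surely bounded in $n$, say by $L^2$. Hence
\[\|\hat b\|_\infty\le2\int_0^\infty\min\big(1,\ L/t,\ 2\sqrt n\,L^2/t^2\big)\,dt=O(\log n).\]
By Corollary \ref{c:lin}, the conditional expectation of $\|Z^B\|_\infty$ is at most $CL$. Markov's inequality gives $\hat c=O(\log n)=o(r)$ almost surely, so $P(T>\hat c)\to1$.
\end{proof}

\end{document}
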